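# Convex duality for BV-minimizers on arbitrary open sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vectorial Dirichlet problem for convex integrals of linear growth whose integrand has a recession function in the strong, jointly continuous sense. Beck and Schmidt characterized BV-minimizers and dual solutions by pointwise relations, assuming that the domain has locally finite perimeter and that its topological and reduced boundaries agree up to an $\mathscr H^{n-1}$-null set. We keep their hypotheses on the integrand and obtain such a characterization on every open set. If the infimum is finite, we also compute the relaxation along $\mathrm W^{1,1}$-bounded sequences. It contains a two-sided term on the rectifiable part of the boundary and a term on the purely unrectifiable part, and each gives an extremality relation for the flux of the dual solution. Finally, the original characterization holds for all such integrands and all boundary data if and only if the domain satisfies a capacity condition of Wiener type.

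MSC (2020): 49N15, 49J45 (primary); 26B30, 28A75, 49K20 (secondary)

## 1 Introduction

Let $n,N$ be positive integers, let $\Omega$ be any non-empty open subset of $\mathbb R^n$, and let $u_0\in \mathrm W^{1,1}(\mathbb R^n,\mathbb R^N)$. Our subject is the problem to

$$\text{minimize}\quad F[w]:=\int_\Omega f(\cdot,\nabla w)\,dx\quad\text{in } \mathrm W^{1,1}_{u_0}:=u_0|_\Omega+\mathrm W^{1,1}_0(\Omega,\mathbb R^N).\tag{P}$$

We call a Borel function $f:\Omega\times\mathbb R^{Nn}\to\mathbb R$ an *admissible integrand* if it satisfies the hypotheses of Beck & Schmidt [4]. That is, $f(x,\cdot)$ is convex for a.e. $x$,

$$|f(x,z)|\le\Psi(x)+L|z|\qquad\text{with }0\le\Psi\in\mathrm L^1(\Omega),\ L<\infty,\tag{Lin}$$

and

$$f^\infty(x,z):=\lim_{\tilde x\to x,\ \tilde z\to z,\ t\searrow0}t f(\tilde x,\tilde z/t)\quad\text{exists in }\mathbb R\text{ for all }x\in\overline\Omega,\ z\ne0.\tag{Con}$$

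We put $f^\infty(x,0):=0$. Let $f^*$ be the conjugate of $f$ in $z$, and let $\mathrm L^\infty_{\rm div}$ be the space of fields in $\mathrm L^\infty(\Omega,\mathbb R^{Nn})$ which are divergence-free in $\Omega$. The dual problem is to

$$\text{maximize}\quad R_{u_0}[\sigma]:=\int_\Omega\big[\sigma\cdot\nabla u_0-f^*(\cdot,\sigma)\big]dx\quad\text{in }\mathrm L^\infty_{\rm div}.\tag{P*}$$

The classical link between the two problems needs no regularity of $\Omega$.

**Theorem 1.1** (duality formula; [10], [4, Theorem 1.1]). *For admissible $f$, the infimum in* (P) *equals the supremum in* (P\*). *The supremum is attained if it is not $-\infty$.*

Since (P) often has no solution, one passes to the class $\mathrm{BV}_{u_0}$ of those $u\in\mathrm{BV}(\Omega,\mathbb R^N)$ for which

$$v:=u-u_0\ \text{ on }\Omega,\qquad v:=0\ \text{ on }\mathbb R^n\setminus\Omega\tag{1.1}$$

belongs to $\mathrm{BV}(\mathbb R^n,\mathbb R^N)$. On this class one usually minimizes

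$$\overline F_{u_0}[u]:=\int_\Omega f(\cdot,\nabla u)\,dx+\int_{\overline\Omega}f^\infty\Big(\cdot,\frac{dD^sv}{d|D^sv|}\Big)d|D^sv|.$$

Following Anzellotti [3] and [4], one pairs $\sigma\in\mathrm L^\infty_{\rm div}$ with $Du$ by setting

$$\langle[\![\sigma\cdot Du]\!],\psi\rangle:=\int_\Omega\big[\psi\,\sigma\cdot\nabla u_0-\sigma\cdot(v\otimes\nabla\psi)\big]dx\qquad\text{for }\psi\in \mathrm C_c^\infty(\mathbb R^n).$$

**Theorem 1.2** (Beck & Schmidt [4, Theorem 2.1]). *Let $f$ be admissible, and assume*

$$\mathbb 1_\Omega\in\mathrm{BV}_{\rm loc}(\mathbb R^n)\quad\text{and}\quad|D\mathbb 1_\Omega|=\mathscr H^{n-1}\llcorner\partial\Omega.\tag{Per}$$

*Then $u\in\mathrm{BV}_{u_0}$ minimizes $\overline F_{u_0}$ and $\sigma\in\mathrm L^\infty_{\rm div}$ solves* (P\*) *if and only if*

$$\sigma\in\partial_zf(\cdot,\nabla u)\ \text{ a.e. on }\Omega,\qquad f^\infty\Big(\cdot,\frac{dD^sv}{d|D^sv|}\Big)=\frac{d[\![\sigma\cdot Du]\!]^s}{d|D^sv|}\quad|D^sv|\text{-a.e. on }\overline\Omega.\tag{1.2}$$

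Condition (Per) rules out fractal boundaries, cracks, and Cantor-type holes of positive $\mathscr H^{n-1}$-measure. It cannot simply be deleted. Removing a closed Lebesgue null set from $\Omega$ leaves $\overline F_{u_0}$ unchanged, but it may change both (P) and (P\*).

In this paper we identify the missing boundary energy and characterize the extremals with no assumption on the open set $\Omega$. We also determine exactly when the missing energy is absent, so that Theorem 1.2 holds as it stands.

## 2 Statement of the results

We abbreviate $\mathscr H:=\mathscr H^{n-1}$ and write $\mathcal K$ for the family of compact sets $K\subset\mathbb R^n$ with $\mathscr H(K)<\infty$. Fields on $\Omega$ are extended by zero, and $u$ and $v$ are always related by (1.1).

**The competitors.** For $v\in\mathrm{BV}(\mathbb R^n,\mathbb R^N)$, $\mathscr H$-a.e. point is either a jump point with one-sided values $v^\pm$, or a Lebesgue point with value $\tilde v=:v^+=:v^-$. We set $\langle v\rangle:=\frac12(|v^+|+|v^-|)$ at these points and $\langle v\rangle:=0$ elsewhere, and we define

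$$X:=\Big\{v\in\mathrm{BV}(\mathbb R^n,\mathbb R^N):v=0\text{ a.e. outside }\Omega,\ \int_{\partial\Omega}\langle v\rangle\,d\mathscr H<\infty\Big\},\qquad\mathcal A:=\{u\in\mathrm{BV}_{u_0}:v\in X\}.$$

For $v\in X$, the set $\Sigma:=\partial\Omega\cap\{\langle v\rangle>0\}$, where the boundary datum is missed, is $\mathscr H$-$\sigma$-finite even if $\partial\Omega$ is not. It therefore splits, uniquely up to $\mathscr H$-null sets, into a countably $\mathscr H$-rectifiable Borel set $\Sigma_{\rm r}$ and a purely unrectifiable Borel set $\Sigma_{\rm p}$. We orient $\Sigma_{\rm r}$ by a Borel unit normal $\nu$, and there we let $v^\pm$ be the value on the side to which $\pm\nu$ points. Nothing below depends on the orientation. Since jump sets are rectifiable, $\mathscr H$-a.e. point of $\Sigma_{\rm p}$ is a Lebesgue point of $v$.

**The energy.** A *sublinear integrand* is a continuous function $h:\mathbb R^n\times\mathbb R^{Nn}\to\mathbb R$ which is convex and positively 1-homogeneous in $z$ and satisfies $|h(x,z)|\le L_h|z|$ for a constant $L_h$.

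Let $K\in\mathcal K$ and $a\in\mathbb R^N$. A sequence of Lipschitz maps $\varphi_k:\mathbb R^n\to\mathbb R^N$ is a *$(K,a)$-sequence* if

- each $\varphi_k$ equals $-a$ near $K$;
- $\operatorname{spt}\varphi_k$ lies in the $\delta_k$-neighborhood of $K$, where $\delta_k\to0$;
- $\sup_k(\|\varphi_k\|_\infty+\|\nabla\varphi_k\|_1)<\infty$.

We put

$$\Gamma_h(K,a):=\inf\Big\{\liminf_{k\to\infty}\int h(\cdot,\nabla\varphi_k)\,dx:(\varphi_k)\text{ is a }(K,a)\text{-sequence}\Big\}.$$

Proposition 4.2 shows that, within each $\mathscr H$-$\sigma$-finite Borel set, $\Gamma_h(K,a)=\int_K\gamma_h(\cdot,a)\,d\mathscr H$ for a density $\gamma_h$ which is convex and positively 1-homogeneous in $a$. For $v\in X$ let

$$S_h[v]:=\int_\Omega h\Big(\cdot,\frac{dD^sv}{d|D^sv|}\Big)d|D^sv|+\int_{\Sigma_{\rm r}}\big[h(\cdot,v^+\otimes\nu)+h(\cdot,-v^-\otimes\nu)\big]d\mathscr H+\int_{\Sigma_{\rm p}}\gamma_h(\cdot,\tilde v)\,d\mathscr H.$$

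The function $f^\infty$ extends to a sublinear integrand, and the choice of extension is irrelevant; see Section 3.1 and Proposition 4.2. Our functional is

$$\mathcal F[u]:=\int_\Omega f(\cdot,\nabla u)\,dx+S_{f^\infty}[v]\qquad\text{for }u\in\mathcal A.$$

We call its minimizers *relaxed minimizers*.

**The fluxes.** Write $\psi_{x,r}(y):=\psi((y-x)/r)$. Consider $\tau\in\mathrm L^\infty(\Omega,\mathbb R^{Nn})$, a unit vector $\nu$, and $K\in\mathcal K$. The vectors $[\tau]_\nu(x)$ and $[\tau]_K(x)$ in $\mathbb R^N$, if they exist, are defined by requiring

$$\int_{\{(y-x)\cdot\nu>0\}}\tau\nabla\psi_{x,r}\,dy=-r^{n-1}[\tau]_\nu(x)\int_{\nu^\perp}\psi\,d\mathscr H+o(r^{n-1}),\tag{2.1}$$

$$\int\tau\nabla\psi_{x,r}\,dy=-[\tau]_K(x)\int_K\psi_{x,r}\,d\mathscr H+o(r^{n-1})\tag{2.2}$$

as $r\searrow0$, for every compactly supported Lipschitz function $\psi$. Thus $[\tau]_\nu$ is a one-sided weak value of $\tau\nu$, while $[\tau]_K$ measures the outflow from a set which need not have a normal.

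By the density facts (B4) below, $[\tau]_K(x)$ is unique for $\mathscr H$-a.e. $x\in K$, and the definitions for $K$ and $K'$ agree $\mathscr H$-a.e. on $K\cap K'$. Exhaustion by compact subsets thus defines $[\tau]_{\Sigma_{\rm p}}$.

Our main result is the following.

**Theorem 2.1** (extremality relations on arbitrary open sets). *Let $\Omega$ be open and $f$ admissible. Then $\mathcal F$ extends $F$, and*

$$\inf_{\mathcal A}\mathcal F=\inf_{\mathrm W^{1,1}_{u_0}}F=\sup_{\mathrm L^\infty_{\rm div}}R_{u_0}.$$

*For all $u\in\mathcal A$ and $\sigma\in\mathrm L^\infty_{\rm div}$, the pairing $[\![\sigma\cdot Du]\!]$ is a finite measure, and the fluxes below exist $\mathscr H$-a.e. on the indicated sets. Moreover, $u$ is a relaxed minimizer and $\sigma$ solves* (P\*) *if and only if all of the following hold:*

$$\sigma\in\partial_zf(\cdot,\nabla u)\qquad\text{a.e. on }\Omega,\tag{2.3}$$

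$$\frac{d[\![\sigma\cdot Du]\!]^s}{d|D^su|}=f^\infty\Big(\cdot,\frac{dD^su}{d|D^su|}\Big)\qquad|D^su|\text{-a.e. on }\Omega,\tag{2.4}$$

$$v^\pm\cdot[\sigma]_{\pm\nu}=f^\infty(\cdot,\pm v^\pm\otimes\nu)\qquad\mathscr H\text{-a.e. on }\Sigma_{\rm r}\cap\{v^\pm\ne0\},\text{ for both signs},\tag{2.5}$$

$$\tilde v\cdot[\sigma]_{\Sigma_{\rm p}}=\gamma_{f^\infty}(\cdot,\tilde v)\qquad\mathscr H\text{-a.e. on }\Sigma_{\rm p}.\tag{2.6}$$

As usual, (2.3) is equivalent to $f(\cdot,\nabla u)+f^*(\cdot,\sigma)=\sigma\cdot\nabla u$ and to $\nabla u\in\partial_{z^*}f^*(\cdot,\sigma)$. The next theorem shows that $\mathcal A$ and $\mathcal F$ are determined by (P).

**Theorem 2.2** (relaxation). *Let $\Omega$ be open, let $f$ be admissible, and let the infimum in* (P) *be finite. A function $u$ belongs to $\mathcal A$ if and only if it is the $\mathrm L^1(\Omega)$-limit of a sequence $(w_k)$ in $\mathrm W^{1,1}_{u_0}$ with $\sup_k\|\nabla w_k\|_1<\infty$. In that case, $\mathcal F[u]$ is the infimum of $\liminf_kF[w_k]$ over all such sequences.*

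**Corollary 2.3** (existence of $u$, uniqueness of $\sigma$). *Let $\Omega$ be open and $f$ admissible.*

(i) *Suppose that $\Omega$ has finite measure and that $f(x,z)\ge p\cdot z+c|z|-\Psi_1(x)$ with $p\in\mathbb R^{Nn}$, $c>0$, $\Psi_1\in\mathrm L^1(\Omega)$. Then every minimizing sequence for* (P) *has a subsequence converging in $\mathrm L^1$ to a relaxed minimizer.*

(ii) *If a relaxed minimizer exists and $f(x,\cdot)$ is $\mathrm C^1$ for a.e. $x$, then* (P\*) *has exactly one solution.*

*Proof.* In (i), the infimum is finite and a minimizing sequence $u_0+\varphi_k$ has bounded gradients in $\mathrm L^1$. The $\varphi_k$ are then bounded in $\mathrm L^{n/(n-1)}$ (in $\mathrm L^\infty$ if $n=1$). Since $\Omega$ has finite measure, Rellich's theorem gives an $\mathrm L^1$-convergent subsequence. Its limit minimizes $\mathcal F$ by Theorems 2.1 and 2.2. In (ii), Theorem 1.1 provides a solution, and (2.3) determines it. ∎

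The unrectifiable term can carry the entire energy of a minimizer.

**Example 2.4.** Let $n=2$ and $N=1$, and let $K$ consist of the sums $\sum_{j\ge1}4^{-j}d_j$ with $d_j\in\{(0,1),(1,3),(2,0),(3,2)\}$. These digits are the vertices of a square, so $K$ is similar to the four-corner Cantor set. In particular, $K\in\mathcal K$ is purely unrectifiable, and $\Omega:=\mathbb R^2\setminus K$ is connected. Take $u_0\in\mathrm C_c^\infty(\mathbb R^2)$ with $u_0=-1$ near $K$, and

$$f(x,z):=\big(1+\min\{\operatorname{dist}(x,K),1\}\big)(|z_1|+|z_2|).$$

Cutting off around the $4^j$ squares of side $4^{-j}$ which cover $K$ gives $\mathcal F[0]=\Gamma_{f^\infty}(K,1)\le4$.

For all but countably many $t\in[0,1]$, there are unique points $(t,p(t))$ and $(q(t),t)$ in $K$. The divergence of

$$\sigma(x):=\big(\mathbb 1_{[0,1]}(x_2)\operatorname{sgn}(x_1-q(x_2)),\ \mathbb 1_{[0,1]}(x_1)\operatorname{sgn}(x_2-p(x_1))\big)$$

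is a positive measure of mass 4 on $K$. Hence $R_{u_0}[\sigma]=4$, and both $u=0$ and $\sigma$ are extremal.

We have $\sigma\cdot z\le|z_1|+|z_2|<f(\cdot,z)$ on $\Omega$ for $z\neq0$. Thus (2.3), (2.4) and Proposition 5.4(a) force $Du=0$ in $\Omega$ for every relaxed minimizer. So $u=0$ is the only one, and it misses the datum on all of $K$. The non-extremal pair $(0,0)$ satisfies (2.3)–(2.5), which shows that (2.6) cannot be omitted.

Finally, we determine the range of Theorem 1.2. Write $\operatorname{per}(G):=|D\mathbb 1_G|(\mathbb R^n)$ and

$$\operatorname{cap}(A):=\inf\{\operatorname{per}(G):\mathscr L^n(G)<\infty,\ \mathscr L^n(A\setminus G)=0\},$$

and consider the condition

$$\limsup_{r\searrow0}\frac{\operatorname{cap}(B_r(x)\setminus\Omega)}{r^{n-1}}>0\qquad\text{for }\mathscr H\text{-a.e. }x\in\partial\Omega.\tag{Cap}$$

**Theorem 2.5** (the optimal replacement for (Per)). *Let $\Omega$ be open.*

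(i) *Suppose that* (Cap) *holds. Then, for all admissible $f$ and all $u_0$, we have $\mathcal A=\mathrm{BV}_{u_0}$ and $\mathcal F=\overline F_{u_0}$, and the conclusion of Theorem 1.2 holds.*

(ii) *Suppose that* (Cap) *fails. Then there are an admissible $f$ and a datum $u_0$ for which $\min\overline F_{u_0}<\inf F$ and both implications of Theorem 1.2 are false.*

Let $\Omega^1$ be the set of points where $\Omega$ has density 1. By the isoperimetric inequality, $\mathscr H(\partial\Omega\cap\Omega^1)=0$ implies (Cap). In particular (Per) implies (Cap), so Theorem 2.1 contains Theorem 1.2.

Condition (Cap) is strictly weaker than this density condition. For instance, remove from $(-1,1)^2$ the segment $\{x_2=0\}$ and the strips $\{2^{-j}\le x_2\le2^{-j}+4^{-j}\}$, $j\ge1$. The resulting set has density 1 along the segment. It still satisfies (Cap), as one sees by slicing in the $x_2$-direction.

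Let us relate these results to earlier work.

- Hypothesis (Per) comes from Schmidt's strict interior approximation theorem [20]. Gui, Hu & Li [13] showed that a bounded set of finite perimeter is strictly approximable from inside exactly if $\mathscr H(\partial\Omega\cap\Omega^1)=0$. They remark that the corresponding approximation of functions also holds, and they estimate the perimeter defect in general, up to dimensional constants.
- Chen, Li & Torres [7] constructed normal traces on bounded open sets whose boundary, without its points of density 0, has finite $\mathscr H$-measure. Lahti [16] studied the BV-functions with $\mathscr H(\Sigma)=0$.
- Duality characterizations on Lipschitz domains are given by Górny & Mazón [12] and, for more general operators and integrands, by Meyer [17].
- The closest precedents for our boundary terms concern scalar thin obstacles. De Giorgi's measure [8] enters the relaxation theorem of Carriero, Dal Maso, Leaci & Pascali [6], and Scheven & Schmidt [19] developed the duality theory of obstacle problems for the total variation and the area. Our $\Gamma_h$ is an anisotropic, vectorial analogue of De Giorgi's measure.
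- Condition (Cap) is modelled on the notion of 1-thinness in [15], with a capacity which ignores Lebesgue null sets.

We construct $\gamma_h$ in Section 4. Theorems 2.1, 2.2 and 2.5 are proved in Sections 5, 6 and 7, respectively.

## 3 Preliminaries

### 3.1 Notation and standard facts

Constants $C$ depend only on $n$ and $N$. We write $|E|$ for Lebesgue measure, $E^0$ and $E^1$ for the points of density 0 and 1, and $\mathcal N_\delta(K)$ for the $\delta$-neighborhood of $K$. Balls are open. Besides the coarea formula and the structure theory of sets of finite perimeter, we use the following facts from [2].

**(B1)** The diffuse part of the derivative of $v\in\mathrm{BV}$ vanishes on $\mathscr H$-$\sigma$-finite sets and on $\{\tilde v=0\}$ [2, Proposition 3.92]. Hence, for $v\in X$,

$$Dv\llcorner(\mathbb R^n\setminus\Omega)=(v^+-v^-)\otimes\nu\,\mathscr H\llcorner\Sigma_{\rm r}.\tag{3.1}$$

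**(B2)** If $U$ is a bounded open $\mathrm C^1$ set with inner normal $\nu$, then $v\mathbb 1_U\in\mathrm{BV}$ and $D(v\mathbb 1_U)=Dv\llcorner U+v^+\otimes\nu\,\mathscr H\llcorner\partial U$ [2, Corollary 3.89]. Up to an $\mathscr H$-null set, a countably $\mathscr H$-rectifiable Borel set is a countable disjoint union of compact sets, each contained in such a boundary $\partial U$.

**(B3)** If $|E\cap B_r|\le\frac12|B_r|$, then $|E\cap B_r|\le Cr|D\mathbb 1_E|(B_r)$.

**(B4)** If $A$ is a Borel set with $\mathscr H(A)<\infty$, then $\limsup_{r\searrow0}r^{1-n}\mathscr H(A\cap B_r(x))$ is positive and finite for $\mathscr H$-a.e. $x\in A$, and zero for $\mathscr H$-a.e. $x\notin A$ [2, Section 2.9].

**(B5)** For a sublinear integrand $h\ge0$, the functional $\mu\mapsto\int h(\cdot,\frac{d\mu}{d|\mu|})\,d|\mu|$ is sequentially weakly-$*$ lower semicontinuous on finite measures (Reshetnyak; [2, Theorem 2.38]).

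For admissible $f$, the function $f^\infty$ is continuous on $\overline\Omega\times\mathbb R^{Nn}$, convex and 1-homogeneous in $z$, and satisfies $|f^\infty|\le L|z|$. Dugundji's theorem [9] extends a continuous Banach-space-valued map on a closed subset of $\mathbb R^n$ continuously, with values in the convex hull of its range. Applied to $x\mapsto f^\infty(x,\cdot)|_{\{|z|=1\}}$, it extends $f^\infty$ to a sublinear integrand.

By (Con) and compactness, for every bounded set $Q$ and every $\varepsilon>0$ there is an $M$ such that

$$|f(x,z)-f^\infty(x,z)|\le\varepsilon|z|\qquad\text{for }x\in Q\cap\Omega,\ |z|\ge M.\tag{3.2}$$

For a sublinear integrand $h$, let $\ell(x)$ be the mean of $\nabla_zh(x,\cdot)$ over the unit ball. By the divergence theorem, $\ell$ is continuous. Each gradient of $h(x,\cdot)$ is a linear minorant of $h(x,\cdot)$. Hence $|\ell|\le L_h$, and

$$h^0(x,z):=h(x,z)-\ell(x)\cdot z\tag{3.3}$$

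is a non-negative sublinear integrand.

### 3.2 Two covering lemmas

The first lemma is a form of the boxing inequality [14].

**Lemma 3.1.** *Let $G$ have finite measure and finite perimeter. The set $G^\sharp$ of points where $G$ has upper density greater than $\frac14$ can be covered by countably many balls whose radii satisfy $r_i\le C|G|^{1/n}$ and $\sum_ir_i^{n-1}\le C\operatorname{per}(G)$.*

*Proof.* For $x\in G^\sharp$, continuity gives a radius $r$ with $|G\cap B_r(x)|=\frac14|B_r|$. Then $r\le C|G|^{1/n}$, and (B3) yields $r^{n-1}\le C|D\mathbb 1_G|(B_r(x))$. Now apply the $5r$-covering lemma. ∎

**Lemma 3.2.** *Let $A$ be a bounded Borel set with $\mathscr H(A)<\infty$, let $\psi\ge0$ be continuous on $\mathbb R^n$, and let $\varepsilon>0$. Then $A$ is covered by countably many balls $B_i$, centered in $A$ and with radii $r_i<\varepsilon$, such that*

$$\sum_ir_i^{n-1}\sup_{2B_i}\psi\le C\int_A\psi\,d\mathscr H+\varepsilon,\qquad\sum_ir_i^n\le\varepsilon.$$

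*If $A$ is compact, there is a Lipschitz function $\eta:\mathbb R^n\to[0,1]$, equal to 1 near $A$ and supported in $\mathcal N_\varepsilon(A)$, with $\int\psi|\nabla\eta|\,dx\le C\int_A\psi\,d\mathscr H+\varepsilon$.*

*Proof.* Split $A$ into finitely many disjoint Borel sets $A_j$ of diameter less than $\delta$. Cover $A_j$ by balls centered in $A_j$, with radii less than $\delta$ and $\sum r^{n-1}\le C\mathscr H(A_j)+2^{-j}\delta$. On the doubled balls, $\psi\le\inf_{A_j}\psi+o(1)$ as $\delta\to0$, uniformly in $j$. A small $\delta$ gives the first claim.

For the second claim, start from a smaller $\varepsilon$ and pass to a finite subcover. Let $\eta$ be the maximum of the radial piecewise linear functions which equal 1 on $B_i$ and 0 outside $2B_i$. ∎

### 3.3 Limits of the Dirichlet class

**Lemma 3.3.** *If $\varphi_k\in\mathrm C_c^\infty(\Omega,\mathbb R^N)$ converge in $\mathrm L^1$ to $v\in\mathrm{BV}(\mathbb R^n,\mathbb R^N)$, then*

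$$\int_{\partial\Omega}\langle v\rangle\,d\mathscr H\le C\liminf_{k\to\infty}|D(v-\varphi_k)|(\mathbb R^n).$$

*Proof.* For $t>0$, the sets $G_{k,t}:=\{|v-\varphi_k|>t\}$ satisfy $|G_{k,t}|\to0$. Since $\varphi_k$ vanishes near $\partial\Omega$, we have $\partial\Omega\cap\{\langle v\rangle>t\}\subset G_{k,t}^\sharp$. The radii in Lemma 3.1 tend to zero, so

$$\mathscr H(\partial\Omega\cap\{\langle v\rangle>t\})\le C\liminf_k\operatorname{per}(G_{k,t}).$$

Integrate in $t$, using Fatou's lemma and the coarea formula. ∎

We draw two conclusions, using the density of $\mathrm C_c^\infty$ in $\mathrm W^{1,1}_0$. First, every limit $u$ as in Theorem 2.2 lies in $\mathcal A$. Second, every $u\in\mathrm W^{1,1}_{u_0}$ satisfies $\mathscr H(\Sigma)=0$, and hence $\mathcal F[u]=F[u]$.

## 4 The boundary integrand

The following lemma turns sequences which are only close to $-a$ on $K$ into $(K,a)$-sequences.

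**Lemma 4.1** (correction). *Let $h\ge0$ be a sublinear integrand, $K\in\mathcal K$, and $a\in\mathbb R^N$. Let $\xi_k:\mathbb R^n\to\mathbb R^N$ be Lipschitz maps with $\xi_k\to0$ in $\mathrm L^1$ and $\sup_k(\|\xi_k\|_\infty+\|\nabla\xi_k\|_1)<\infty$. If $h(\cdot,\nabla\xi_k)\mathscr L^n\overset*\rightharpoonup\kappa$, then*

$$\Gamma_h(K,a)\le\kappa(K)+CL_h\limsup_{k\to\infty}\int_K|\xi_k+a|\,d\mathscr H.$$

*Proof.* Take Lipschitz functions $0\le\zeta_j\le1$ which equal 1 on $\mathcal N_{1/j}(K)$ and are supported in $\mathcal N_{2/j}(K)$. Choose $k=k(j)\ge j$ with

$$\int|\xi_k||\nabla\zeta_j|\,dx\le\frac1j,\qquad\int\zeta_jh(\cdot,\nabla\xi_k)\,dx\le\int\zeta_j\,d\kappa+\frac1j.$$

Let $\eta_j$ be the function of Lemma 3.2 for the set $K$, the weight $|\xi_k+a|$, and $\varepsilon=1/j$. Then $\varphi_j:=(\zeta_j-\eta_j)\xi_k-\eta_ja$ satisfies

$$\nabla\varphi_j=(\zeta_j-\eta_j)\nabla\xi_k+\xi_k\otimes\nabla\zeta_j-(\xi_k+a)\otimes\nabla\eta_j,$$

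and it is a $(K,a)$-sequence. Since $0\le\zeta_j-\eta_j\le\zeta_j$, sublinearity gives

$$\int h(\cdot,\nabla\varphi_j)\,dx\le\int\zeta_j\,d\kappa+CL_h\int_K|\xi_k+a|\,d\mathscr H+\frac{1+2L_h}{j}.$$

Let $j\to\infty$. ∎

**Proposition 4.2.** *Let $h$ be a sublinear integrand and $S$ an $\mathscr H$-$\sigma$-finite Borel set. There is a function $\gamma_h$ on $S\times\mathbb R^N$, Borel in $x$, convex and positively 1-homogeneous in $a$, with $0\le\gamma_h(x,a)\le CL_h|a|$ and*

$$\Gamma_h(K,a)=\int_K\gamma_h(\cdot,a)\,d\mathscr H\qquad\text{for all }a\in\mathbb R^N\text{ and all }K\in\mathcal K\text{ with }K\subset S.$$

*Up to $\mathscr H$-null sets of points $x$, the following hold. The function $\gamma_h$ is unique, is compatible with restriction to subsets of $S$, and depends only on $h|_{S\times\mathbb R^{Nn}}$. Moreover, $\gamma_{h^0}=\gamma_h$, and $\gamma_{h_j}\searrow\gamma_h$ for $h_j(x,z):=h(x,z)+|z|/j$.*

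*Proof.* A $(K,a)$-sequence tends to 0 in $\mathrm L^1$, because $|K|=0$. Its gradients therefore converge weakly-$*$ to 0, with supports in a fixed compact set. Thus $\int\ell\cdot\nabla\varphi_k\,dx\to0$ and $\Gamma_h=\Gamma_{h^0}$. We may assume $h\ge0$ in the construction.

Lemma 4.1 with $\xi_k=0$ gives $0\le\Gamma_h(K,a)\le CL_h|a|\mathscr H(K)$. Next let $K,K'\in\mathcal K$, and apply the lemma to a subsequence of an almost optimal $(K',a)$-sequence $(\xi_k)$. Since $|\xi_k+a|\to|a|\mathbb 1_{\mathbb R^n\setminus K'}$ pointwise and boundedly, we get

$$\Gamma_h(K,a)\le\Gamma_h(K',a)+CL_h|a|\,\mathscr H(K\setminus K').\tag{4.1}$$

Also, $\Gamma_h(\cdot,a)$ is additive on disjoint compact sets, because the supports of the test sequences shrink to these sets.

Fix $K_0\in\mathcal K$. By (4.1) and inner regularity, $\Gamma_h(\cdot,a)$ extends to the Borel subsets of $K_0$, continuously with respect to the distance $\mathscr H(A\triangle A')$. The extension is additive and bounded by $CL_h|a|\mathscr H$. It is therefore a measure with a density $\gamma_h(\cdot,a)$.

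Adding and scaling test sequences shows that $\Gamma_h(K,\cdot)$ is subadditive and positively homogeneous. Outside one null set, the densities inherit these properties for rational vectors and rational factors. They are then $CL_h$-Lipschitz on $\mathbb Q^N$ and extend to $\mathbb R^N$. The integral formula extends by continuity in $a$. Uniqueness of densities gives compatibility, and exhaustion defines $\gamma_h$ on $S$.

Two sublinear integrands which agree on $K\times\mathbb R^{Nn}$ differ by $o(1)|z|$ on $\mathcal N_\delta(K)$ as $\delta\to0$. They thus give the same $\Gamma(K,a)$. Finally, each test sequence has bounded gradients in $\mathrm L^1$, so $\Gamma_{h_j}(K,a)\searrow\Gamma_h(K,a)$. This gives $\gamma_{h_j}\searrow\gamma_h$ almost everywhere for rational $a$, and then for all $a$ by the uniform Lipschitz bound. ∎

## 5 Boundary fluxes and the extremality relations

In this section $\tau\in\mathrm L^\infty(\Omega,\mathbb R^{Nn})$ has distributional divergence $\operatorname{div}\tau\in\mathrm L^\infty(\Omega,\mathbb R^N)$ in $\Omega$. We allow non-zero divergence for use in Section 6.

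The divergence of the zero extension of $\tau$ need not be a measure on $\mathbb R^n$. We first show that it becomes one after multiplication of $\tau$ by a function in $X$. The covering argument is a weighted version of those in [7, Theorem 3.1] and [13].

**Lemma 5.1.** *Let $E\subset\Omega$ have finite measure and finite perimeter in $\mathbb R^n$, and suppose that $A:=\partial\Omega\setminus E^0$ has finite $\mathscr H$-measure. For every row $Y$ of $\tau$ and every $\psi\in\mathrm C_c^\infty(\mathbb R^n)$,*

$$\Big|\int_E\operatorname{div}(\psi Y)\,dx\Big|\le C\|\tau\|_\infty\Big(\int|\psi|\,d|D\mathbb 1_E|+\int_A|\psi|\,d\mathscr H\Big).$$

*Proof.* Let $Q:=\partial\Omega\cap\operatorname{spt}\psi$ and $0<\varepsilon<1$. Cover $A\cap Q$ by the balls $B_i$ of Lemma 3.2 for the weight $|\psi|$. The remainder $Q':=Q\setminus\bigcup_iB_i$ is a compact subset of $E^0$.

For $x\in Q'$ put $m(r):=|E\cap B_r(x)|$. There are arbitrarily small $r$ with

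$$m(4r)\le4^{n+3}\big(m(r)+r^{n+2}\big),$$

since otherwise iteration would give $m(r)+r^{n+2}=O(r^{n+3})$ along a null sequence. Choose such an $r<\varepsilon$ with $m(r)\le\frac12|B_r|$. By polar coordinates and (B3), some $s\in(3r,4r)$ satisfies

$$\mathscr H(E^1\cap\partial B_s(x))\le\frac{m(4r)}r\le C\big(|D\mathbb 1_E|(B_r(x))+r^{n+1}\big).$$

Compactness and the finite $3r$-covering lemma provide finitely many disjoint balls $B_{r_l}(x_l)$ of this kind such that the balls $B_l':=B_{s_l}(x_l)$ cover $Q'$. Disjointness gives $\sum_lr_l^{n+1}=O(\varepsilon)$. Using also the uniform continuity of $\psi$, we obtain, as $\varepsilon\to0$,

$$\sum_l\int_{E^1\cap\partial B_l'}|\psi|\,d\mathscr H\le C\int|\psi|\,d|D\mathbb 1_E|+o(1),\qquad\sum_l|E\cap B_l'|=O(\varepsilon).$$

Select a finite cover $\mathcal B$ of $Q$ from the $B_i$ and $B_l'$, and put $E_\varepsilon:=E\setminus\bigcup\mathcal B$. Then $|E\setminus E_\varepsilon|\to0$. The essential boundary of $E_\varepsilon$ is contained in the union of that of $E$ and the sets $E^1\cap\partial B$, $B\in\mathcal B$. Hence

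$$\int|\psi|\,d|D\mathbb 1_{E_\varepsilon}|\le C\int|\psi|\,d|D\mathbb 1_E|+C\int_A|\psi|\,d\mathscr H+o(1).$$

The set $\overline{E_\varepsilon}\cap\operatorname{spt}\psi$ is a compact subset of $\Omega$. So $\psi w_\delta\in\mathrm C_c^\infty(\Omega)$ for sufficiently fine mollifications $w_\delta$ of $\mathbb 1_{E_\varepsilon}$, and

$$\int_\Omega w_\delta\operatorname{div}(\psi Y)\,dx=-\int_\Omega\psi Y\cdot\nabla w_\delta\,dx.$$

Letting $\delta\to0$ gives $|\int_{E_\varepsilon}\operatorname{div}(\psi Y)\,dx|\le\|\tau\|_\infty\int|\psi|\,d|D\mathbb 1_{E_\varepsilon}|$. Now let $\varepsilon\to0$. ∎

**Proposition 5.2** (the pairing). *For $v\in X$, the distribution*

$$\langle T,\psi\rangle:=-\int_\Omega\big[\tau\cdot(v\otimes\nabla\psi)+\psi\,v\cdot\operatorname{div}\tau\big]dx,\qquad\psi\in\mathrm C_c^\infty(\mathbb R^n),$$

*is a finite measure with $|T|\le C\|\tau\|_\infty\big(|Dv|\llcorner\Omega+\langle v\rangle\mathscr H\llcorner\Sigma\big)$. Its absolutely continuous part is $(\tau\cdot\nabla v)\mathscr L^n$, and*

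$$\int_\Omega\tau\cdot\nabla v\,dx+T^s(\mathbb R^n)=-\int_\Omega v\cdot\operatorname{div}\tau\,dx.\tag{5.1}$$

*Proof.* Write each component as $v_i=\int_0^\infty(\mathbb 1_{\{v_i>t\}}-\mathbb 1_{\{-v_i>t\}})\,dt$. For $E=\Omega\cap\{\pm v_i>t\}$, the set $\partial\Omega\setminus E^0$ is contained in $\{\langle v\rangle\ge t/2\}$ up to an $\mathscr H$-null set. Apply Lemma 5.1 for a.e. $t$ and integrate. The coarea formula gives

$$|\langle T,\psi\rangle|\le C\|\tau\|_\infty\Big(\int|\psi|\,d|Dv|+\int_{\partial\Omega}|\psi|\langle v\rangle\,d\mathscr H\Big).$$

Together with (3.1), this proves the bound on $|T|$.

For $\psi\in\mathrm C_c^\infty(\Omega)$ and mollifications $\tau_\delta$ of $\tau$, integration by parts and dominated convergence give

$$\int\psi\,dT=\int\psi\,\tau\cdot\nabla v\,dx+\lim_{\delta\to0}\int\psi\,\tau_\delta\cdot dD^sv.\tag{5.2}$$

The last term is bounded by $\|\tau\|_\infty\int|\psi|\,d|D^sv|$. Since $|\Sigma|=0$, this identifies the absolutely continuous part. Finally, (5.1) follows by testing with $\zeta(\cdot/\rho)$, where $\zeta\in\mathrm C_c^\infty$ equals 1 near 0, and letting $\rho\to\infty$. ∎

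In particular, the field $\tau^{\mathsf T}v$ has divergence $T+(v\cdot\operatorname{div}\tau)\mathscr L^n$ on $\mathbb R^n$. Likewise, if $\eta$ is a scalar function with $\eta e_1\in X$, then $\operatorname{div}(\eta\tau)$ is a finite $\mathbb R^N$-valued measure on $\mathbb R^n$.

Next we identify the boundary part of $T$ by blow-up. For one-sided traces of divergence-measure fields on rectifiable sets, compare [1, 21].

**Proposition 5.3** (representation by fluxes). *Let $v\in X$. Then $[\tau]_{\pm\nu}$ exists $\mathscr H$-a.e. on $\Sigma_{\rm r}\cap\{v^\pm\ne0\}$, and $[\tau]_{\Sigma_{\rm p}}$ exists $\mathscr H$-a.e. on $\Sigma_{\rm p}$. Moreover,*

$$T\llcorner\partial\Omega=\big(v^+\cdot[\tau]_\nu+v^-\cdot[\tau]_{-\nu}\big)\mathscr H\llcorner\Sigma_{\rm r}+\tilde v\cdot[\tau]_{\Sigma_{\rm p}}\,\mathscr H\llcorner\Sigma_{\rm p},$$

*where a product with a vanishing factor $v^\pm$ is read as 0.*

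*Proof.* Consider an integrable field $Y$ whose divergence is a finite measure $\mu$. Let $K\in\mathcal K$, and let $\vartheta$ be the density of $\mu$ with respect to $\mathscr H\llcorner K$. Differentiation of measures and (B4) give $|\mu-\vartheta(x)\mathscr H\llcorner K|(B_r(x))=o(r^{n-1})$ for $\mathscr H$-a.e. $x\in K$. At these points,

$$\int Y\nabla\psi_{x,r}\,dy=-\vartheta(x)\int_K\psi_{x,r}\,d\mathscr H+o(r^{n-1})\tag{5.3}$$

holds for all compactly supported Lipschitz functions $\psi$.

First let $K\subset\Sigma_{\rm p}$. At $\mathscr H$-a.e. $x\in K$, the rescaled functions $v(x+r\,\cdot)$ converge in $\mathrm L^1_{\rm loc}$ to $\tilde v(x)\ne0$. Use (5.3) with $Y=|v|\tau$. Replacing $|v|$ by $|\tilde v(x)|$ changes the left-hand side by $o(r^{n-1})$, so $[\tau]_K(x)$ exists. The same replacement for $Y=\tau^{\mathsf T}v$, together with the positive upper density of $K$, shows that $T$ has density $\tilde v\cdot[\tau]_K$ on $K$.

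Now let $K\subset\Sigma_{\rm r}\cap\partial U$ be as in (B2), oriented by the inner normal of $U$. At $\mathscr H$-a.e. $x\in K$, we have

$$r^{1-n}\int_K\psi_{x,r}\,d\mathscr H\to\int_{\nu^\perp}\psi\,d\mathscr H,$$

and $v(x+r\,\cdot)$ converges in $\mathrm L^1_{\rm loc}$ to $v^\pm(x)$ on $\{\pm y\cdot\nu>0\}$.

The function $\eta:=|v|\mathbb 1_U$ is in BV and satisfies $\langle\eta\rangle\le\langle v\rangle$ $\mathscr H$-a.e., so $\eta e_1\in X$. Its rescalings converge to $|v^+(x)|\mathbb 1_{\{y\cdot\nu>0\}}$. Thus (5.3) for $Y=\eta\tau$ gives (2.1) wherever $v^+(x)\ne0$. The complement of $U$ gives the other side. Then (5.3) for $Y=\tau^{\mathsf T}v$ identifies the density of $T$ on $K$.

Countably many sets of these two types exhaust $\Sigma$ up to a null set. Since $T\llcorner\partial\Omega\ll\mathscr H\llcorner\Sigma$, the proof is complete. ∎

**Proposition 5.4** (pointwise bounds). *Let $v\in X$, and let $h$ be a sublinear integrand with $\tau(x)\cdot z\le h(x,z)$ for a.e. $x\in\Omega$ and all $z$. Then:*

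(a) *$T^s\le h\big(\cdot,\frac{dD^sv}{d|D^sv|}\big)|D^sv|$ as measures on $\Omega$;*

(b) *$a\cdot[\tau]_{\pm\nu}\le h(\cdot,\pm a\otimes\nu)$ for all $a\in\mathbb R^N$, $\mathscr H$-a.e. on $\Sigma_{\rm r}\cap\{v^\pm\ne0\}$;*

(c) *$a\cdot[\tau]_{\Sigma_{\rm p}}\le\gamma_h(\cdot,a)$ for all $a\in\mathbb R^N$, $\mathscr H$-a.e. on $\Sigma_{\rm p}$.*

*In particular, $T^s(\mathbb R^n)\le S_h[v]$.*

*Proof.* (a) Use (5.2) with $\psi\ge0$ and the inequality $\tau_\delta(x)\cdot z\le\sup_{|y-x|\le\delta}h(y,z)$.

(b) By symmetry we treat only the plus sign. Let $x$ be a point where $v^+(x)\ne0$ and $[\tau]_\nu(x)$ exists. Since $v$ vanishes outside $\Omega$, we have $\mathbb 1_\Omega(x+r\,\cdot)\to1$ in $\mathrm L^1$ on bounded subsets of $\{y\cdot\nu>0\}$.

Write $y=y'+s\nu$ with $y'\in\nu^\perp$. Take a smooth, compactly supported $\chi\ge0$ on $\nu^\perp$ with integral 1, and put $\psi(y):=\chi(y')(1-|s|/t)_+$. Then

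$$\begin{aligned}a\cdot[\tau]_\nu(x)&=\lim_{r\to0}\int_{\{s>0\}}\tau(x+ry)\cdot(-a\otimes\nabla\psi)\,dy\\&\le\int_{\{s>0\}}h(x,-a\otimes\nabla\psi)\,dy\le h(x,a\otimes\nu)+tL_h|a|\,\|\nabla\chi\|_1.\end{aligned}$$

Let $t\to0$.

(c) Let $K\in\mathcal K$, $K\subset\Sigma_{\rm p}$, consist of Lebesgue points with $|\tilde v|>\delta>0$. Put $\eta:=\min\{|v|/\delta,1\}$. Then $\eta e_1\in X$ and $\tilde\eta=1$ on $K$, and (B1) gives $|D\eta|(K)=0$.

Given $\varepsilon>0$, choose a smooth, compactly supported $\ell'$ with $|\ell'-\ell|\le\varepsilon$ on $\mathcal N_1(K)$, where $\ell$ is from (3.3). The field $Y:=\eta\tau+(1-\eta)\ell'$ satisfies $Y\cdot z\le h(\cdot,z)+\varepsilon|z|$ a.e. on $\mathcal N_1(K)$. Its divergence is a finite measure, and the divergence of its second summand does not charge $K$. Proposition 5.3, applied to the functions $\eta e_i$, therefore gives

$$(\operatorname{div}Y)(K)=\int_K[\tau]_{\Sigma_{\rm p}}\,d\mathscr H.$$

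Every $(K,a)$-sequence $(\varphi_k)$ converges pointwise and boundedly to $-a\mathbb 1_K$. Hence

$$\begin{aligned}\int_Ka\cdot[\tau]_{\Sigma_{\rm p}}\,d\mathscr H&=-\lim_k\int\varphi_k\cdot d\operatorname{div}Y=\lim_k\int Y\cdot\nabla\varphi_k\,dx\\&\le\liminf_k\int h(\cdot,\nabla\varphi_k)\,dx+\varepsilon\sup_k\|\nabla\varphi_k\|_1.\end{aligned}$$

Let $\varepsilon\to0$, and then take the infimum over $(\varphi_k)$. This bounds the left-hand side by $\int_K\gamma_h(\cdot,a)\,d\mathscr H$. As $K$ and $\delta$ are arbitrary, (c) follows for rational $a$, and then for all $a$ by continuity. ∎

*Proof of Theorem 2.1.* By Section 3.3, $\mathcal F$ extends $F$. Let $u\in\mathcal A$ and $\sigma\in\mathrm L^\infty_{\rm div}$, and take $\tau=\sigma$ above. Then $[\![\sigma\cdot Du]\!]=T+(\sigma\cdot\nabla u_0)\mathscr L^n$. Propositions 5.2 and 5.3 give the assertions on the pairing and the fluxes.

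Suppose that $R_{u_0}[\sigma]>-\infty$. Since $f^*\ge-\Psi$, this means $f^*(\cdot,\sigma)\in\mathrm L^1(\Omega)$. Letting $t\searrow0$ in

$$tf(x,z/t)\ge\sigma(x)\cdot z-tf^*(x,\sigma(x))$$

gives $\sigma\cdot z\le f^\infty(\cdot,z)$ a.e. By (5.1), we have $\int_\Omega\sigma\cdot\nabla u_0\,dx=\int_\Omega\sigma\cdot\nabla u\,dx+T^s(\mathbb R^n)$. With Proposition 5.3 we obtain

$$\begin{aligned}\mathcal F[u]-R_{u_0}[\sigma]={}&\int_\Omega\big[f(\cdot,\nabla u)+f^*(\cdot,\sigma)-\sigma\cdot\nabla u\big]dx\\&+\int_\Omega\Big[f^\infty\Big(\cdot,\frac{dD^su}{d|D^su|}\Big)-\frac{dT^s}{d|D^su|}\Big]d|D^su|\\&+\sum_\pm\int_{\Sigma_{\rm r}}\big[f^\infty(\cdot,\pm v^\pm\otimes\nu)-v^\pm\cdot[\sigma]_{\pm\nu}\big]d\mathscr H\\&+\int_{\Sigma_{\rm p}}\big[\gamma_{f^\infty}(\cdot,\tilde v)-\tilde v\cdot[\sigma]_{\Sigma_{\rm p}}\big]d\mathscr H.\end{aligned}\tag{5.4}$$

All integrands are non-negative, by Fenchel's inequality and Proposition 5.4. Thus $\sup R_{u_0}\le\inf\mathcal F\le\inf F$, and Theorem 1.1 makes these equalities.

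Consequently, $u$ and $\sigma$ are both extremal if and only if $\mathcal F[u]=R_{u_0}[\sigma]$. This equality implies $R_{u_0}[\sigma]>-\infty$, and so does (2.3). We may therefore use (5.4) in both directions. Its right-hand side vanishes exactly if (2.3)–(2.6) hold. ∎

## 6 Proof of the relaxation theorem

We begin with the energy which concentrates on a set where the approximating functions vanish. The truncation in Step 1 is the familiar averaging device; compare [11].

**Lemma 6.1.** *Let $h\ge0$ be a sublinear integrand and $K\in\mathcal K$. Suppose that $\varphi_k\in\mathrm C_c^\infty(\mathbb R^n\setminus K,\mathbb R^N)$ converge to $v$ in $\mathrm L^1$, that $\|\nabla\varphi_k\|_1\le\Lambda$, and that $h(\cdot,\nabla\varphi_k)\mathscr L^n\overset*\rightharpoonup\kappa$.*

(i) *If $K\subset\partial U$ with $U$ as in* (B2)*, then $\kappa(K)\ge\int_K[h(\cdot,v^+\otimes\nu)+h(\cdot,-v^-\otimes\nu)]\,d\mathscr H$.*

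(ii) *If $\mathscr H$-a.e. point of $K$ is a Lebesgue point of $v$, then $\kappa(K)\ge\int_K\gamma_h(\cdot,\tilde v)\,d\mathscr H$.*

*Proof. Step 1: reduction to uniformly bounded sequences.* By inner regularity we may assume $|v^\pm|\le b$ on $K$ for some $b>0$. Given $m\in\mathbb N$, there is an $s\in\{b,2b,\dots,2^{m-1}b\}$ such that, along a subsequence,

$$\int_{\{s<|\varphi_k|<2s\}}|\nabla\varphi_k|\,dx\le\frac\Lambda m.$$

Put $\Theta(y):=\theta(|y|/s)y$, with a fixed smooth $\theta$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Then $|\nabla\Theta|\le C$. The maps $\Theta\circ\varphi_k$ are uniformly bounded and converge to $\Theta\circ v$, which has the same values $v^\pm$ on $K$. Since $h\ge0$,

$$h(\cdot,\nabla(\Theta\circ\varphi_k))\le h(\cdot,\nabla\varphi_k)+CL_h|\nabla\varphi_k|\mathbb 1_{\{s<|\varphi_k|<2s\}}.$$

Any limit measure $\kappa'$ of the new sequence thus satisfies $\kappa'(K)\le\kappa(K)+CL_h\Lambda/m$. As $m$ is arbitrary, it suffices to treat the case $\sup_k\|\varphi_k\|_\infty<\infty$.

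*Step 2: proof of* (i). Let $\psi\in\mathrm C_c(\mathbb R^n)$ satisfy $\mathbb 1_K\le\psi\le1$. Apply (B5), with the integrand $\psi h$, to the derivatives of $\varphi_k\mathbb 1_U$ and of $\varphi_k\mathbb 1_{\mathbb R^n\setminus U}$, and add the results. By (B2), and since $\varphi_k=0$ on $K$,

$$\int_K\big[h(\cdot,v^+\otimes\nu)+h(\cdot,-v^-\otimes\nu)\big]d\mathscr H\le\int\psi\,d\kappa+2L_h\sup_k\|\varphi_k\|_\infty\int_{\partial U\setminus K}\psi\,d\mathscr H.$$

Let $\psi\searrow\mathbb 1_K$.

*Step 3: proof of* (ii). Let $v_k$ be the mollification of $v$ at scale $1/k$, and put $\xi_k:=\varphi_k-v_k$. Along a subsequence, $h(\cdot,\nabla\xi_k)\mathscr L^n$ converges to a measure which is at most $\kappa+L_h|Dv|$. By (B1), $|Dv|(K)=0$. Moreover, $\xi_k\to-\tilde v$ boundedly and $\mathscr H$-a.e. on $K$. For every compact $K'\subset K$ and every $a$, Lemma 4.1 gives

$$\int_{K'}\gamma_h(\cdot,a)\,d\mathscr H\le\kappa(K')+CL_h\int_{K'}|\tilde v-a|\,d\mathscr H.$$

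Let $\vartheta$ be the density of $\kappa$ with respect to $\mathscr H\llcorner K$. We use sets $K'$ which avoid an $\mathscr H$-null set carrying the singular part of $\kappa\llcorner K$. This gives

$$\gamma_h(x,a)\le\vartheta(x)+CL_h|\tilde v(x)-a|\qquad\text{for }\mathscr H\text{-a.e. }x\in K\text{ and all rational }a.$$

Let $a\to\tilde v(x)$ and integrate. ∎

In the rest of this section, $h$ is the extension of $f^\infty$, and $\ell$ and $h^0$ are as in (3.3).

*Proof of Theorem 2.2: the lower bound.* Let $w_k\to u$ be as in the theorem. We know from Section 3.3 that $u\in\mathcal A$. Since $F$ is continuous on $\mathrm W^{1,1}$, we may assume $w_k=u_0+\varphi_k$ with $\varphi_k\in\mathrm C_c^\infty(\Omega,\mathbb R^N)$. After passing to a subsequence, $F[w_k]$ converges to its lower limit, and

$$f(\cdot,\nabla w_k)\mathscr L^n\llcorner\Omega\overset*\rightharpoonup\lambda,\qquad h^0(\cdot,\nabla\varphi_k)\mathscr L^n\overset*\rightharpoonup\kappa$$

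with finite measures $\lambda$ and $\kappa\ge0$ on $\mathbb R^n$.

*Step 1: behavior at infinity.* Let $\sigma$ solve (P\*). Let $\zeta_\rho:=\zeta(\cdot/\rho)$, where $\zeta\in\mathrm C_c^\infty$ takes values in $[0,1]$ and equals 1 near 0. Fenchel's inequality and $\operatorname{div}\sigma=0$ give

$$\int_\Omega(1-\zeta_\rho)f(\cdot,\nabla w_k)\,dx\ge\int_\Omega(1-\zeta_\rho)\big[\sigma\cdot\nabla u_0-f^*(\cdot,\sigma)\big]dx+\int_\Omega\sigma\cdot(\varphi_k\otimes\nabla\zeta_\rho)\,dx.$$

The right-hand side tends to 0 as $\rho\to\infty$, uniformly in $k$. Hence $\lim_kF[w_k]\ge\lambda(\mathbb R^n)$.

*Step 2: the absolutely continuous part.* Choose a measurable selection $p(x)\in\partial_zf(x,\nabla u(x))$, as provided by [18]. Put $c:=p\cdot\nabla u-f(\cdot,\nabla u)$. Then $f(\cdot,z)\ge p\cdot z-c$ a.e. It follows that $p\cdot z\le h(\cdot,z)$, $|p|\le L$, and $c\in\mathrm L^1(\Omega)$.

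Fix $0\le\psi\in\mathrm C_c(\Omega)$ and $\varepsilon>0$, and take $M$ from (3.2) for $Q=\operatorname{spt}\psi$. For small $\delta$, the mollifications $p_\delta$ satisfy $p_\delta\cdot z\le h(\cdot,z)+\varepsilon|z|$ on $Q$. Almost everywhere on $Q$, and for all $z$, we claim that

$$f(\cdot,z)\ge p_\delta\cdot z-c-2\varepsilon|z|-e_\delta,\qquad\text{where }e_\delta:=M|p-p_\delta|+|c|\mathbb 1_{\{|p-p_\delta|>\varepsilon\}}.$$

If $|z|\le M$ or $|p-p_\delta|\le\varepsilon$, this follows from $f\ge p\cdot z-c$. Otherwise it follows from $f\ge h-\varepsilon|z|$.

Note that $e_\delta\to0$ in $\mathrm L^1(Q)$. Insert $z=\nabla w_k$ and integrate against $\psi$. Let $k\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$. We obtain

$$\lambda\ge f(\cdot,\nabla u)\mathscr L^n-L|D^su|\qquad\text{on }\Omega.$$

Let $Z\subset\Omega$ be a Lebesgue null Borel set carrying $D^su\llcorner\Omega$. Then $\lambda(\Omega\setminus Z)\ge\int_\Omega f(\cdot,\nabla u)\,dx$.

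*Step 3: the singular and boundary parts.* The function $\mathbb 1_\Omega f(\cdot,\nabla w_k)-h(\cdot,\nabla\varphi_k)$ vanishes outside $\Omega$. Fix a ball and $\varepsilon>0$. By (3.2) and (Lin), on this ball its modulus is at most $\varepsilon|\nabla\varphi_k|+g_\varepsilon\mathbb 1_\Omega$, with an integrable $g_\varepsilon$ independent of $k$. Since $\varepsilon$ is arbitrary, its weak-$*$ limit $\lambda-\kappa-\ell\cdot Dv$ is absolutely continuous with respect to $\mathscr L^n\llcorner\Omega$. Therefore

$$\lambda=\kappa+\ell\cdot Dv\qquad\text{on }Z\cup(\mathbb R^n\setminus\Omega).$$

By (B5), applied with continuous weights, $\kappa\ge h^0(\cdot,\frac{dDv}{d|Dv|})|Dv|$. We use this on $Z$. On $\Sigma_{\rm r}$ and $\Sigma_{\rm p}$ we exhaust by disjoint compact sets and use Lemma 6.1. Together this gives

$$\kappa\big(Z\cup(\mathbb R^n\setminus\Omega)\big)\ge S_{h^0}[v].$$

By (3.1) and $\gamma_{h^0}=\gamma_h$, adding the mass of $\ell\cdot Dv$ on the same set turns $S_{h^0}[v]$ into $S_h[v]$. With Steps 1 and 2 we conclude that $\lim_kF[w_k]\ge\mathcal F[u]$. ∎

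We obtain recovery sequences by duality. This way of identifying a relaxation has precedents in [5, 17]. Here it requires only Proposition 5.4.

*Proof of Theorem 2.2: the upper bound.* Let $u\in\mathcal A$ and $j,k\in\mathbb N$. For $\Phi\in\mathrm L^1(\Omega,\mathbb R^{Nn})$ and $y\in\mathrm L^1(\Omega,\mathbb R^N)$ set

$$I(\Phi):=\int_\Omega\Big[f(\cdot,\nabla u_0+\Phi)+\frac{|\Phi|}j\Big]dx,\qquad J(\Phi,y):=I(\Phi)+k\|y-v\|_1.$$

The functional $J$ is convex and continuous. Its infimum $m$ on the subspace $V:=\{(\nabla\varphi,\varphi):\varphi\in\mathrm C_c^\infty(\Omega,\mathbb R^N)\}$ is finite, because $\inf F>-\infty$. Separating the open strict epigraph of $J$ from $V\times\{m\}$ gives bounded functions $\tau$ and $b$ with

$$m+\int_\Omega(\tau\cdot\Phi+b\cdot y)\,dx\le J(\Phi,y)\qquad\text{for all }(\Phi,y),\tag{6.1}$$

where the integral vanishes on $V$. The last property means $\operatorname{div}\tau=b$ in $\Omega$.

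In (6.1) take $y=v$ and $\Phi=tz\mathbb 1_A$, with $A\subset\Omega$ bounded and measurable. Divide by $t$ and let $t\to\infty$. Since $A$ and $z$ are arbitrary, we get

$$\tau\cdot z\le h_j(\cdot,z):=h(\cdot,z)+|z|/j\qquad\text{a.e. on }\Omega,\text{ for all }z.$$

Now take $(\Phi,y)=(\nabla v,v)$ in (6.1). By (5.1) and Proposition 5.4,

$$m\le I(\nabla v)+T^s(\mathbb R^n)\le I(\nabla v)+S_{h_j}[v]=:\mathcal F[u]+\delta_j.$$

The number $\delta_j$ does not depend on $k$. By Proposition 4.2 and dominated convergence, $\delta_j\to0$.

For fixed $j$, we can thus choose $\varphi_k\in\mathrm C_c^\infty(\Omega,\mathbb R^N)$ with

$$F[u_0+\varphi_k]+\frac1j\|\nabla\varphi_k\|_1+k\|\varphi_k-v\|_1\le\mathcal F[u]+\delta_j+\frac1k.$$

Since $F$ is bounded below on $\mathrm W^{1,1}_{u_0}$, the gradients stay bounded in $\mathrm L^1$ and $\varphi_k\to v$ in $\mathrm L^1$. Moreover, $\limsup_kF[u_0+\varphi_k]\le\mathcal F[u]+\delta_j$. As $j$ is arbitrary, the theorem follows. ∎

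## 7 The capacity condition

Call $x\in\partial\Omega$ *thin* if $\operatorname{cap}(B_r(x)\setminus\Omega)=o(r^{n-1})$. Condition (Cap) says that the thin points form an $\mathscr H$-null set.

*Proof of Theorem 2.5* (i). Let $E\subset\Omega$ have finite perimeter. We first show that $\mathscr H$-a.e. $x\in E^1\cap\partial\Omega$ is thin.

By (B4), applied to the reduced boundary of $E$, we may assume $|D\mathbb 1_E|(B_{2r}(x))=o(r^{n-1})$. Choose $s\in(r,2r)$ with

$$\mathscr H(\partial B_s(x)\setminus E^1)\le\frac{|B_{2r}(x)\setminus E|}r=o(r^{n-1}).$$

The set $B_s(x)\setminus E$ contains $B_r(x)\setminus\Omega$. Its perimeter is at most $|D\mathbb 1_E|(B_{2r}(x))+\mathscr H(\partial B_s(x)\setminus E^1)$. Hence $x$ is thin, and (Cap) gives $\mathscr H(E^1\cap\partial\Omega)=0$.

Now let $u\in\mathrm{BV}_{u_0}$. Apply this to $E_t:=\{|v|>t\}$ along a sequence $t\searrow0$ for which the perimeters are finite. Every Lebesgue or jump point with $v^+\ne0$ and $v^-\ne0$ belongs to some $E_t^1$. Thus $\mathscr H$-a.e. point of $\partial\Omega\cap\{\langle v\rangle>0\}$ is a jump point with exactly one non-zero value. It follows that

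$$\int_{\partial\Omega}\langle v\rangle\,d\mathscr H\le|Dv|(\partial\Omega)<\infty.$$

So $u\in\mathcal A$ and $\mathscr H(\Sigma_{\rm p})=0$.

Orient $\Sigma_{\rm r}$ so that $v^-=0$. By (3.1) and Proposition 5.3,

$$D^sv\llcorner\partial\Omega=v^+\otimes\nu\,\mathscr H\llcorner\Sigma_{\rm r},\qquad[\![\sigma\cdot Du]\!]\llcorner\partial\Omega=v^+\cdot[\sigma]_\nu\,\mathscr H\llcorner\Sigma_{\rm r}.$$

Hence $\mathcal F[u]=\overline F_{u_0}[u]$, and (2.3)–(2.6) reduce to (1.2). Theorem 2.1 completes the proof. ∎

*Proof of Theorem 2.5* (ii). We first construct a datum $u_0$ which vanishes a.e. outside $\Omega$ and satisfies

$$\int_\Omega|\nabla w|\,dx\ge c_0>0\qquad\text{for all }w\in\mathrm W^{1,1}_{u_0}.\tag{7.1}$$

Let $\delta>0$ be a small constant, depending only on $n$ and $N$, to be fixed below. The sets

$$Q_j:=\{x\in\partial\Omega:\operatorname{cap}(B_r(x)\setminus\Omega)\le\delta r^{n-1}\text{ for all }r<1/j\}$$

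are closed, by monotonicity of $\operatorname{cap}$, and they cover the thin points. Since (Cap) fails, some $Q_j$ contains a compact set $K$ with $\mathscr H(K)>0$ and $\operatorname{diam}K<1/(2j)$.

Let $\beta$ be the infimum of $\sum_ir_i^{n-1}$ over all countable covers of $K$ by balls. Then $0<\beta<\infty$. Take a finite, almost optimal cover, move the centers into $K$ while doubling the radii, and cap the radii at $1/(2j)$. This gives a finite cover by balls $B_i$, centered in $K$, with $r_i<1/j$ and $\sum_ir_i^{n-1}\le2^n\beta$.

By the definition of $Q_j$, there is a set $G$ of finite measure which contains almost all of $\bigcup_iB_i\setminus\Omega$ and satisfies $\operatorname{per}(G)\le C\delta\beta$. Cover $G^\sharp$ as in Lemma 3.1. Sum the radial cut-off functions of these balls and truncate at height 1. We obtain $\xi\in\mathrm W^{1,1}(\mathbb R^n)$ with

$$\xi=1\text{ a.e. on }G,\qquad\|\nabla\xi\|_1\le C\delta\beta.$$

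Choose $\zeta\in\mathrm C_c^\infty(\bigcup_iB_i)$ equal to 1 near $K$, and set $u_0:=\zeta(1-\xi)e_1$. Then $u_0$, and hence $\nabla u_0$, vanishes a.e. outside $\Omega$.

For $\varphi\in\mathrm C_c^\infty(\Omega,\mathbb R^N)$, the function $g:=e_1\cdot(u_0+\varphi)+\xi$ equals 1 a.e. near $K$. So $K\subset\{g>t\}^\sharp$ for $0<t<1$. Lemma 3.1 and the coarea formula give

$$\beta\le C\|\nabla g\|_1\le C\int_\Omega|\nabla(u_0+\varphi)|\,dx+C\delta\beta.$$

For sufficiently small $\delta$, this proves (7.1).

Now take $\Psi(x):=e^{-|x|^2}$ and the admissible integrand $f(x,z):=\sqrt{\Psi(x)^2+|z|^2}$, and put $\alpha:=\int_\Omega\Psi\,dx$. For $u=0$ we have $v=-u_0\in\mathrm W^{1,1}(\mathbb R^n,\mathbb R^N)$. Hence $u=0$ minimizes $\overline F_{u_0}$, with value $\alpha$. On the other hand, the triangle inequality for integrals and (7.1) give

$$\sup R_{u_0}=\inf F\ge\sqrt{\alpha^2+c_0^2}>\alpha=R_{u_0}[0].$$

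The pair $(u,\sigma)=(0,0)$ therefore satisfies (1.2), although $\sigma=0$ does not solve (P\*).

Conversely, Theorem 1.1 provides a dual solution $\sigma$, which is necessarily non-zero. Since $\partial_zf(x,0)=\{0\}$, the minimizer $u=0$ of $\overline F_{u_0}$ and this $\sigma$ violate (1.2). ∎
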